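# Deliberative Coalition Formation Can Be Unavoidably Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of deliberative coalition formation of Elkind, Grossi, Shapiro and Talmon, $n$ agents look for a widely approved alternative to a status quo. They proceed by *$k$-compromises*, in which members of at most $k$ coalitions form a larger one. Elkind, Ghosh and Goldberg showed that a badly ordered sequence of 2-compromises can be exponentially long, but their instances also admit very short sequences. We ask whether a mediator who chooses every transition can always end the process quickly. For the hypercube model we show that:

1. for every fixed $k\ge2$, there are initial coalition structures from which *every* deliberation has $2^{\Omega(\sqrt n)}$ transitions, which is optimal up to the constant in the exponent;
2. the mediator may need superpolynomially many transitions whenever $k=o(\sqrt n/\log n)$, whereas fewer than $n$ suffice once $k\ge\sqrt{2n}$;
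3. for every fixed $k\ge 2$, it is PSPACE-complete to decide whether deliberation from a given structure can succeed.

The construction also yields deliberations of length $2^{\Omega(\sqrt n)}$ in three settings left open by Elkind, Ghosh and Goldberg: best responses (in hypercubes), short explicit lists of proposals, and Euclidean spaces of a sufficiently large constant dimension.

## 1 Introduction

Suppose that the opposition parties of some country hire a mediator to help them agree on a platform against the government. She knows what every member would accept, and she decides which parties meet and what they discuss. However, she cannot dissolve the parties and start afresh. Only a few parties attend each meeting, and their members move only to join a larger group. How many meetings does she need, and can she tell in advance whether they will produce the best possible alliance?

Elkind, Grossi, Shapiro and Talmon [6] give a model in which these questions can be made precise. Agents and proposals lie in a metric space, and an agent approves the proposals that are closer to her than the status quo. In a $k$-compromise, those members of at most $k$ coalitions who approve some proposal unite around it, provided that they outnumber each of these coalitions. In Euclidean space with all points feasible, 2-compromises always lead to a most approved proposal, and $n^2+1$ suitably chosen transitions suffice [6].

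Elkind, Ghosh and Goldberg [5] construct sequences of $2^{\Omega(\sqrt n)}$ 2-compromises, both in Euclidean spaces and in hypercubes. In their examples some proposal is approved by everybody, so a mediator could finish with at most $n-1$ merges. One might therefore hope that slow deliberation is always the result of poor scheduling. We show that this is not so.

### 1.1 Our Contribution

We study three questions.

- **How many transitions does a mediator need?** In hypercubes, the worst case over initial coalition structures is $2^{\Theta(\sqrt n)}$ for every fixed $k\ge2$ (Theorem 3 and Corollary 4). The initial structure matters: from singletons, fewer than $n$ transitions always suffice.
- **How large must compromises be to make mediation fast?** The threshold is $\sqrt n$, up to a logarithmic factor. For an absolute constant $c>0$ and $2\le k\le c\sqrt n$, a mediator in a hypercube may need $2^{c\sqrt n/k}$ transitions. For $k\ge\sqrt{2n}$ she needs fewer than $n$, in any space (Proposition 2).
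- **Can she predict the outcome?** For every fixed $k\ge2$, deciding whether success is reachable from a given structure in a hypercube is PSPACE-complete. This holds even if all deliberations are promised to agree on success or failure (Theorem 9). The hardness results in [5] are NP-hardness results for finding a proposal or a single transition.

The conclusion of [5] asks about convergence under best responses, with explicitly listed proposals, and in fixed dimension. Section 5 derives a lower bound for each of these settings.

### 1.2 Related Work

We build on [5, 6]. In particular, the gadget in Lemma 5 follows [5] in treating a group of agents as a system of linear inequalities on the proposal. Briman, Shapiro and Talmon [3] study automated mediators in a variant of the model.

The closest results in other models concern paths to stability. Hoefer and Wagner [9], building on Hoefer [8], consider games in which rules specify when a coalition may form. They show that all paths can be exponentially long if a rule may depend on two existing coalitions. There, the rules and the values of coalitions can be designed freely. Here, the value of a coalition is its size, and the geometry determines which transitions are available.

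Ducoffe, Mazauric and Chaintreau [4] (see also [2]) study coloring games, where agents also prefer larger groups. They bound convergence time by counting integer partitions, an idea that we reuse, and they ask whether a scheduler can avoid long sequences. Their deviations are limited in the number of agents rather than coalitions, and we do not answer their question.

Unavoidably long paths and PSPACE-hardness are familiar from local search with binary weights [7, 11]. Our weights are numbers of agents, and so are polynomially bounded. We encode a computation by constraints along a path, as is common in reconfiguration [12], and we use Nakamura's synchronization of cellular automata [10].

## 2 Preliminaries

A *deliberation space* consists of $n$ agents, a set of proposals, a status quo $r$, and a metric $\rho$. Several agents may share a position. Agent $v$ *approves* proposal $x$ if $\rho(v,x)<\rho(v,r)$. The *score* of a proposal is the number of agents who approve it. We consider two families of spaces, in which every point is a feasible proposal unless we say otherwise.

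- **$d$-Hypercube.** Agents and proposals are subsets of a set of $d$ dimensions, $r=\varnothing$, and $\rho$ is the Hamming distance. Thus $V$ approves $X$ if and only if $|X\cap V|>|X\setminus V|$.
- **$d$-Euclidean.** Agents and proposals lie in $\mathbb R^d$, and $r=0$. Thus $v$ approves $x$ if and only if $\|x\|^2<2\langle v,x\rangle$.

A *coalition structure* partitions the agents into coalitions, each supporting a proposal approved by all its members. Throughout, $k\ge2$.

**Definition 2.1 ($k$-compromise).** Choose at most $k$ coalitions, called the *participants*, and a proposal $x$. Let $C$ be the set of their members who approve $x$. If $C$ is strictly larger than each participant, it may become a coalition supporting $x$. The remaining members of each participant stay together and keep their old proposal.

A structure is *$k$-terminal* if it admits no $k$-compromise. A *$k$-deliberation from* $\mathbf D$ is a sequence of $k$-compromises leading from $\mathbf D$ to a $k$-terminal structure, its *outcome*. A structure is *successful* if the size of some coalition equals the highest score of any proposal. A deliberation is successful if its outcome is.

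**Definition 2.2.** $T_k(n)$ is the maximum, over all hypercube spaces with at most $n$ agents and all structures $\mathbf D$, of the length of a *shortest* $k$-deliberation from $\mathbf D$.

## 3 Number of Transitions Needed by a Mediator

### 3.1 General Deliberation Spaces

Our first upper bound combines the lexicographic potential of [6] with the counting argument of [4].

**Proposition 1.** *In any deliberation space, every $k$-deliberation has fewer than $e^{\pi\sqrt{2n/3}}$ transitions.*

*Proof.* List the coalition sizes in non-increasing order. A transition creates a coalition larger than all those it removes, so the list increases lexicographically. Each list is a partition of $n$, and there are fewer than $e^{\pi\sqrt{2n/3}}$ such partitions [1, Theorem 14.5]. ∎

**Proposition 2.** *Suppose that $k\ge\sqrt{2n}$ or that $\mathbf D$ consists of singletons. Then, in any deliberation space, some successful $k$-deliberation from $\mathbf D$ has fewer than $n$ transitions.*

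*Proof.* We repeatedly set one coalition aside. Let $x$ be a proposal whose set $S$ of approvers among the remaining agents is largest. If a remaining coalition has size $|S|$, we set it aside. Otherwise all remaining coalitions are smaller. We then gather $S$ in at most $|S|-1$ transitions, as follows, and set it aside.

If the remaining coalitions are singletons, we add the members of $S$ one at a time. Suppose instead that $k\ge\sqrt{2n}$, and let $c_1\le\dots\le c_s$ be the sizes of the coalitions that meet $S$. If $s\le k$, they all compromise on $x$. If $s>k$, then $c_t<t$ for some $t\le k$, since $1+\dots+k>n$. Each of the $t$ smallest of these coalitions contains a member of $S$, so they can compromise on $x$. This reduces $s$, because $t\ge2$, and keeps all remaining coalitions smaller than $S$.

At the end, consider any set of coalitions. The one that was set aside first is at least as large as the number of their members who approve any given proposal. Hence the structure is terminal. The very first coalition set aside shows that it is successful. ∎

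### 3.2 Hypercube Deliberation Spaces

**Theorem 3.** *For all $k\ge2$ and $m\ge2$ there is a hypercube deliberation space with $O(k^2m^2)$ agents and $O(km)$ dimensions, and a structure $\mathbf D$, such that every $k$-deliberation from $\mathbf D$ has at least $2^m$ transitions.*

Taking $m=\Theta(\sqrt n/k)$ and applying Propositions 1 and 2, we obtain the following corollary.

**Corollary 4.** *There is a constant $c>0$ such that $T_k(n)\ge2^{c\sqrt n/k}$ whenever $2\le k\le c\sqrt n$. Moreover, $T_k(n)$ is $2^{\Theta(\sqrt n)}$ for fixed $k$, superpolynomial for $k=o(\sqrt n/\log n)$, and less than $n$ for $k\ge\sqrt{2n}$.*

The proof of Theorem 3 has two parts. We first arrange that coalitions can only exchange prescribed groups of agents, even though all proposals are feasible. We then build a counter from these exchanges.

#### Token systems

A *token system* consists of finitely many *tokens* and *hubs*. Each token $\tau$ has a positive integer weight $w(\tau)$, and weights of sets are additive. Each hub $h$ has a non-negative integer *level* $\lambda(h)$ and a non-empty list of *menus*, which are non-empty sets of tokens. We require that menus of distinct hubs of the same level are disjoint. Let $\Lambda$ be the total weight of all tokens, let $\Gamma$ be the largest weight of a menu, and put
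$$\mu_h=\Lambda+\Gamma\lambda(h).$$

The associated hypercube has a dimension $z$, dimensions $a_h,b_h$ for each hub $h$, and a dimension $e_{h,S}$ for each menu $S$ of $h$. Let $E_h=\{e_{h,S}: S\text{ is a menu of }h\}$. There are two kinds of agents.

- The *core* of hub $h$ has $\mu_h$ agents at each of the three positions $\{a_h,b_h\}$, $E_h\cup\{a_h\}$ and $E_h\cup\{b_h\}$.
- Token $\tau$ consists of $w(\tau)$ agents at $\{z\}\cup\{a_h: h\text{ is a hub}\}\cup\{e_{h,S}:\tau\in S\}$.

We call $\{z\}$ and the sets $X_{h,S}=\{a_h,b_h,e_{h,S}\}$ the *listed* proposals.

**Lemma 5.**

*(a) The proposal $\{z\}$ is approved exactly by the tokens, and $X_{h,S}$ exactly by the core of $h$ and the tokens in $S$.*

*(b) No proposal is approved by agents from two different cores.*

*(c) A proposal approved by the whole core of $h$ has the form $X_{h,S}$.*

*Proof.* Part (a) follows directly from the positions. Agents from different cores are disjoint sets, so they cannot both contain more than half of a proposal. This gives (b).

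For (c), let $\alpha,\beta\in\{0,1\}$ indicate whether the proposal contains $a_h$ and $b_h$. Suppose it has $e$ elements in $E_h$ and $u$ further elements. The three positions require
$$\alpha+\beta\ge e+u+1,\qquad e+\alpha\ge\beta+u+1,\qquad e+\beta\ge\alpha+u+1 .$$
The last two inequalities give $e\ge u+1$. The first then forces $u=0$ and $e=\alpha=\beta=1$. ∎

A structure is *regular* if no core or token is split between coalitions, different cores lie in different coalitions, and the tokens in the coalition of each hub form a subset of one of its menus. These tokens are the hub's *holding*. A coalition without a core is *free*, as are its tokens.

**Definition 3.1 (Move).** A hub $h$ with holding $H$ chooses a menu $S$ and at most $k-1$ *sources*. Each source is a free coalition or the coalition of a hub of lower level. Let $H'$ consist of the tokens of $S$ that lie in $H$ or in a source. If $w(H')>w(H)$, then $h$ can *move*: its holding becomes $H'$, and $H\setminus H'$, if non-empty, becomes a free coalition.

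**Lemma 6.** *The following hold in a regular structure.*

*(a) Every $k$-compromise involves only free coalitions or has the effect of a move. Its result is regular.*

*(b) Every move is a $k$-compromise on a listed proposal, and any two free coalitions can merge around $\{z\}$.*

*(c) If a single hub $h$ has the highest level, and it has a unique heaviest menu $S^\ast$, then the structure is successful if and only if $h$ holds $S^\ast$.*

*Proof.* (a) Suppose that the coalition of some hub participates, and let $C$ be the new coalition. Then $|C|>\Lambda$, so $C$ meets the core of a participating hub $h$. By Lemma 5(b), it meets no other core. If $C$ missed one of the three positions of this core, we would have $|C|\le2\mu_h+\Lambda\le3\mu_h$, which is too small. So the proposal is some $X_{h,S}$, and $|C|\le3\mu_h+\Gamma$.

A hub of higher level has at least $3\mu_h+3\Gamma$ agents and cannot participate. Another hub of the same level contributes no agents. Comparing $C$ with the old coalition of $h$ gives $w(H')>w(H)$, so the transition has the effect of a move. Moves preserve regularity. So do transitions among free coalitions, since the agents of a token share a position.

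(b) The coalition formed around $X_{h,S}$ has more than $3\mu_h+w(H)$ agents. A free source has at most $\Lambda$ agents, and a hub of lower level has at most $3\mu_h-2\Gamma$. The second claim follows from Lemma 5(a).

(c) The score of $X_{h,S^\ast}$ is $3\mu_h+w(S^\ast)$, and every other $X_{h',S}$ has a smaller score. By Lemma 5, all remaining proposals have score at most $2\mu_h+\Lambda\le3\mu_h$. So the structure is successful exactly when the approvers of $X_{h,S^\ast}$ form a coalition. ∎

#### The counter

The main hubs are *cells* $0,\dots,m$, where cell $j$ is the *parent* of its *child* $j+1$. Each cell will have a clock $t_j$, and we will maintain $|t_{j+1}-2t_j|\le1$. Each clock must therefore run twice as fast as the previous one. A cell stores its clock only modulo 8.

There are two obstacles. First, every move makes a cell heavier, so it cannot cycle through eight phases unaided. Its parent will periodically lighten it by removing a *fuel* token, while giving up a *ballast* token so as to gain only one agent. Second, a cell could avoid waiting for its child by taking tokens from it. We prevent this by making the cell spend all $k-1$ sources elsewhere.

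The cells also carry letters, which are needed in Section 4. Fix a finite alphabet $\Sigma$ containing $\bot$ and $\top$, and a rule $g:\Sigma^3\to\Sigma$. Implicit constants depend only on $|\Sigma|$.

**Values.** A *value* of a cell is a triple $(\theta,x,y)\in\mathbb Z_8\times\Sigma\times\Sigma$. We call $\theta$ its *phase* and $x$ its *letter*; the entry $y$ records the parent's letter. There are two restrictions: cell $0$ has only the values $(1,\bot,\bot)$ and $(2,\top,\bot)$, and cell $m$ has only values with letter $\bot$.

A value $(\theta,x,y)$ of a parent and a value $(\bar\theta,\bar x,\bar y)$ of its child are *compatible* if
$$\bar\theta\in\{2\theta,2\theta+1\}\ \text{ and }\ \bar y=x,\qquad\text{or}\qquad\bar\theta=2\theta-1\ \text{ and }\ x=g(y,\bar y,\bar x).\tag{1}$$

**Stages.** We split phases 0 and 4 in two, obtaining ten *stages* in the following cyclic order.

| stage $\sigma$ | $0$ | $0'$ | $1$ | $2$ | $3$ | $4$ | $4'$ | $5$ | $6$ | $7$ |
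|---|---|---|---|---|---|---|---|---|---|---|
| rank $\mathrm{rk}(\sigma)$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |

Adding 4 modulo 8, and keeping primes, groups the stages into five pairs $\{\sigma,\sigma+4\}$.

**Tokens.** Each token has weight 10 unless stated otherwise. We create:

- a *conflict* token for each incompatible pair of values of adjacent cells;
- a *key* for each value of each cell, with weight specified below;
- a *fuel* token $f_j$ for each cell $j\ge1$;
- a *ballast* token $\ell_j$ of weight $10(k-1)-1$ for each cell $j<m$;
- tokens $p^i_\sigma$ and $q^i_\sigma$ for each cell $j<m$, each stage $\sigma$, and each $i\in\{1,\dots,k-2\}$ (we omit $j$ from this notation).

**Cells.** Cell $j$ has level $m+1-j$. For each of its values $v$, of phase $\theta$, it has a menu $S(v)$ consisting of:

- the key of $v$ and the conflict tokens of all pairs involving $v$;
- $f_j$, if $\theta=7$;
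- $\ell_j$, if $j<m$ and $\theta\in\{0,4\}$;
- all $p^i_\theta$ and all $q^i_{\theta-1}$, if $j<m$;
- all $q^i_{(\theta-1)'}$, if $j<m$ and $\theta\in\{1,5\}$.

If $j<m$ and $\theta\in\{0,4\}$, it also has the menu
$$S'(v)=\bigl(S(v)\setminus\{\ell_j\}\bigr)\cup\{f_{j+1}\}\cup\{p^i_{\theta'}:1\le i\le k-2\},$$
which weighs exactly one more than $S(v)$. Choose $B=O(k)$ and key weights of at least 10 so that, for all cells and values,
$$w(S(v))=B+\mathrm{rk}(\theta),\qquad\text{and hence}\qquad w(S'(v))=B+\mathrm{rk}(\theta').$$

**Pockets.** For each cell $j<m$, each $i$, and each pair $\{\sigma,\sigma+4\}$, there is a hub of level 0, called a *pocket* of cell $j$. Its two menus are $Q^i_\sigma=\{p^i_\sigma,q^i_\sigma\}$ and $Q^i_{\sigma+4}$. When $k=2$ there are no pockets.

We have $\Lambda=O(km)$ and $\Gamma=O(k)$, so each core has $O(km)$ agents. There are $O(km)$ hubs, each with $O(1)$ menus. Thus there are $O(k^2m^2)$ agents, $O(km)$ dimensions, and $O(km)$ listed proposals.

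**Definition 3.2 (Good structure).** Assign to each cell a value $v_j=(\theta_j,x_j,y_j)$ and an integer *clock* $t_j\equiv\theta_j\pmod 8$, with $t_0\in\{1,2\}$. Also assign it a stage $\sigma_j$, which is $\theta_j$ or, only if $j<m$ and $\theta_j\in\{0,4\}$, may be $\theta'_j$. A cell is *primed* if $\sigma_j=\theta_j'$. It is *drained* if $\theta_j=7$ and its parent is primed. A regular structure is *good* for this assignment if the following hold.

- **(G1)** Adjacent values are compatible, and $|t_{j+1}-2t_j|\le1$ for $j<m$.
- **(G2)** Cell $j$ holds $S'(v_j)$ if it is primed, $S(v_j)\setminus\{f_j\}$ if it is drained, and $S(v_j)$ otherwise.
- **(G3)** If cell $j<m$ is unprimed and has phase 0 or 4, then $t_{j+1}=2t_j-1$, and so $\theta_{j+1}=7$.
- **(G4)** For $\sigma\in\{\theta_j,\sigma_j\}$, each pocket of cell $j$ for the pair $\{\sigma,\sigma+4\}$ holds $\{q^i_\sigma\}$ or $Q^i_{\sigma+4}$. Each other pocket of cell $j$ holds $Q^i_\sigma$, where $\sigma$ is the member of its pair that comes first after $\sigma_j$ in the cyclic order.

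**The initial structure.** Take any compatible values of phase 1, and set all clocks to 1. Cell $j$ holds $S(v_j)$, and its pockets hold $Q^i_2,Q^i_3,Q^i_4,Q^i_{4'},Q^i_5$. These holdings are disjoint; for the conflict tokens, this follows from compatibility. Each hub supports the listed proposal of the menu it holds, and the remaining tokens form a coalition supporting $\{z\}$. This structure $\mathbf D$ is good.

Cell $j$ is *ready* if both of the following hold:

- $j=m$, or $t_{j+1}=2t_j+1$;
- $j\ge1$ and $t_j\le2t_{j-1}$; or $j=0$, $t_0=1$ and $g(\bot,\bot,x_1)=\top$.

A *tick* of a ready cell is the update
$$t_j\leftarrow t_j+1,\qquad y_j\leftarrow x_{j-1},\qquad x_j\leftarrow g(x_{j-1},x_j,x_{j+1}),$$
with the conventions that $x_{-1}=\bot$ and that $x_m$ remains $\bot$. The next two lemmas, proved in the appendix, say that a mediator can neither bypass the counter nor stop it early.

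**Lemma 7.** *A $k$-compromise from a good structure leads to a good structure. It leaves all clocks and values unchanged, performs one tick, or performs two successive ticks of cell $m$.*

**Lemma 8.** *In a good $k$-terminal structure, no cell is ready, and $t_j\ge2^{j+1}-1$ for every $j$.*

*Proof of Theorem 3.* Let $\Sigma=\{\bot,\top\}$, let $g$ be constantly $\bot$, and start every cell at $(1,\bot,\bot)$. By Lemmas 7 and 8, every deliberation raises $t_m$ from 1 to at least $2^{m+1}-1$, by at most 2 per transition. This takes at least $2^m-1$ transitions. Further transitions are needed to raise $t_1$. ∎

## 4 Complexity of Reaching a Successful Outcome

In the problem $k$-**Success**, we are given a hypercube deliberation space, with its agents listed one by one, and a structure $\mathbf D$. We ask whether some $k$-deliberation from $\mathbf D$ is successful.

**Theorem 9.** *For every fixed $k\ge2$, $k$-Success is PSPACE-complete. It remains hard under the promise that either all $k$-deliberations from $\mathbf D$ are successful or none is.*

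*Proof.* A structure has a description of polynomial size. We can test whether it is terminal or successful in polynomial space, by enumerating proposals and participants. Guessing transitions one at a time and applying Savitch's theorem gives membership in PSPACE.

For hardness, fix a deterministic one-tape Turing machine that decides a PSPACE-complete language in polynomial space. On a given input, suppose it uses $L$ squares and halts within $2^K-1$ steps, where $K\ge1$ and $L$ are polynomial in the input length. We may assume that it halts on the first square and that halting configurations repeat forever. Write its configuration at time $t$ as $c^t_1\cdots c^t_L$ over a fixed alphabet $\Delta$, with the state recorded in the scanned square. Then
$$c^{t+1}_i=\delta(c^t_{i-1},c^t_i,c^t_{i+1})$$
for a fixed rule $\delta$, where $c^t_0=c^t_{L+1}=\bot$.

**Construction.** The alphabet $\Sigma$ contains $\bot$, $\top$, the *tape letters* in $\mathbb Z_3\times\Delta\times\Delta$, and a marked copy of each of these. Define $g(x_-,x,x_+)$ as follows; the third clause is the synchronization rule of [10].

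1. If $x$ is marked, return its unmarked version.
2. If $x\in\{\bot,\top\}$, return $\top$ when $x=\top$, or $x_+=\top$, or $x_+$ is a tape letter whose second entry shows the accepting state. Otherwise return $\bot$.
3. If $x=(s,c,\tilde c)$, return $x$ when $x_-$ or $x_+$ is a tape letter with first entry $s-1$. Otherwise return $(s+1,\delta(c_-,c,c_+),c)$. Here $c_\pm$ is the second entry of $x_\pm$ if its first entry is $s$, the third entry if its first entry is $s+1$, and $\bot$ if $x_\pm$ is not a tape letter.

Build the counter with $m=K+L+1$. For $1\le i\le L$, cell $K+i$ is a *tape cell*, with initial letter $(0,c^0_i,c^0_i)$. All other cells start with letter $\bot$. Set $y_0=\bot$, and let $y_{j+1}$ be the marked copy of $x_j$. By the first clause, the initial values are compatible. Since $\Sigma$ is fixed, the construction takes polynomial time.

By Lemma 7, letters change only through ticks. Induction on the ticks shows that no letter $x_j$ is ever marked. It also shows that tape cell $K+i$ always has letter $(t\bmod3,c^t_i,c^{t-1}_i)$ for some *simulated time* $t$, where $c_i^{-1}=c_i^0$, and that adjacent simulated times differ by at most one. Indeed, the third clause advances a tape cell exactly when no adjacent tape cell is behind it, and it then reads its neighbors' symbols at time $t$. By Lemma 6(c), an outcome is successful exactly when $t_0=2$.

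**The machine rejects.** Then $\top$ never appears, so cell 0 is never ready. No deliberation is successful.

**The machine accepts.** Consider any deliberation. A cell $j<m$ ticks from $t$ to $t+1$ only when $t_{j+1}=2t+1$. Its child therefore ticks twice between any two of its consecutive ticks. By induction along the cells, every tape cell ticks between any two consecutive ticks of cell $K$. In each such interval, the minimum simulated time grows by at least one.

By Lemma 8, each clock $t_j$ with $j\ge1$ reaches $2^j+1$. For cell $K$, this happens at its $2^K$-th tick. All simulated times are then at least $2^K-1$, so this tick gives $x_K=\top$. For $1\le j<K$, the tick that brings $t_j$ to $2^j+1$ occurs when $t_{j+1}=2^{j+1}+1$. By downward induction, $x_j=\top$ from that tick on.

Thus the outcome has $x_1=\top$ and $t_1\ge3$. If $t_0=1$, then $t_1=3$ and cell 0 is ready, contradicting Lemma 8. Hence the deliberation is successful. ∎

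Any outcome reveals $t_0$, so it is also PSPACE-hard to compute any $k$-terminal structure reachable from a given one.

## 5 Beyond the Basic Model

We now turn to the three settings raised at the end of [5].

### 5.1 Best Responses and Listed Proposals

A $k$-compromise is a *best response* if its participants could not form a larger coalition with another proposal. Participants who have a compromise also have a best response. Hence a maximal sequence of best responses is a $k$-deliberation, and Theorem 3 applies to it.

**Corollary 10.** *For every fixed $k\ge2$, there are hypercube spaces and initial structures from which every maximal sequence of best responses has length $2^{\Omega(\sqrt n)}$.*

**Corollary 11.** *Theorems 3 and 9 remain true when the feasible proposals are given as an explicit list. In Theorem 3, a list of $O(km)$ proposals suffices.*

*Proof.* Keep only the listed proposals. This creates no new transitions. The initial structure and the transitions in Lemma 6(b) use only listed proposals, and the proposal with the highest score is listed. Thus Lemma 6 and all subsequent arguments remain valid. ∎

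In particular, the length of deliberation is not bounded by any polynomial in the numbers of agents and proposals. The hardness also persists even though, for fixed $k$, a single transition can now be found in polynomial time.

### 5.2 Euclidean Deliberation Spaces

**Theorem 12.** *For every fixed $k\ge2$ there is a dimension $d=O(k)$, independent of $n$, such that the following hold.*

*(a) In $\mathbb R^d$ with an explicit finite list of feasible proposals, there are initial structures from which every $k$-deliberation has length $2^{\Omega(\sqrt n)}$. Deciding whether a successful $k$-deliberation exists from a given structure is PSPACE-complete.*

*(b) In $\mathbb R^d$ with all proposals feasible, there are instances in which some $k$-deliberation from singletons has length $2^{\Omega(\sqrt n)}$.*

*Proof.* We reproduce the approvals of the listed proposals on the moment curve. Number the tokens first and then the cores, using consecutive positive integers. Every menu has $O(k)$ tokens. So there is an $R=O(k)$ such that the approvers of each listed proposal form a union $U$ of at most $R$ disjoint integer intervals $[\alpha_i,\beta_i]$.

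Place all agents of token or core number $u$ at $(1,u,\dots,u^{2R})$. For a listed proposal, let $\xi\in\mathbb R^{2R+1}$ be the coefficient vector of the polynomial
$$P(u)=-\prod_i\Bigl(u-\alpha_i+\tfrac12\Bigr)\Bigl(u-\beta_i-\tfrac12\Bigr).$$
At integers we have $|P(u)|\ge4^{-R}$, and $P(u)>0$ exactly when $u\in U$. Place the proposal at $4^{-R}\xi/\|\xi\|^2$. The agents numbered $u$ approve it if and only if $4^{-R}<2P(u)$, that is, if and only if $u\in U$. All coordinates have polynomially many bits, so (a) follows from Corollary 11.

For (b), assemble each coalition of $\mathbf D$ around its proposal, one agent at a time. Then follow a deliberation of the restricted space. Its transitions remain valid when all proposals are feasible. Finally, continue to a terminal structure. ∎

## 6 Conclusions and Future Work

In hypercubes, an inherited coalition structure can force a long deliberation, however the transitions are chosen, and can make its outcome as hard to predict as any polynomial-space computation. In the worst case, the delay persists until nearly $\sqrt n$ coalitions can meet at once. Starting again from singletons always permits a short deliberation.

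Several questions remain. We have not determined the order of $\log T_k(n)$ when $k$ grows with $n$. In particular, we do not know whether $T_k(n)$ is polynomial for $k=\varepsilon\sqrt n$ and small constant $\varepsilon$. We have not tried to minimize the dimension in Theorem 12. Finally, our bound for best responses does not cover Euclidean spaces in which all proposals are feasible.

## A Omitted Proofs

### Proof of Lemma 7

Transitions among free coalitions change no holding. By Lemma 6(a), it remains to consider moves.

**Moves of pockets.** A pocket holding a whole menu has weight 20 and cannot move. A pocket holding $\{q^i_\sigma\}$ must obtain both tokens of a menu. By (G2) and (G4), the token $p^i_\sigma$ is held by its cell, which has a higher level. So the pocket moves to $Q^i_{\sigma+4}$, using only free sources, and the structure remains good.

**Moves of cells.** Suppose that cell $j$ moves using a menu $M$ of a value $v=(\varphi,x,y)$. Write $\theta=\theta_j$.

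By (G2), the cell's holding weighs at least $B-1$. A proper subset of $M$ weighs at most $B-1$: it lacks either a token of weight at least 10 from a menu of weight at most $B+9$, or a ballast of weight at least 9 from a menu of weight at most $B+5$. Hence the cell obtains all of $M$.

For $j\ge1$, we make two observations about the parent.

- It has a higher level, so its holding is disjoint from $M$. Hence $v$ is compatible with $v_{j-1}$, and $\varphi$ is the residue of some $t\in\{2t_{j-1}-1,2t_{j-1},2t_{j-1}+1\}$. In particular, $|t-t_j|\le2$.
- If it has phase 0 or 4, it is primed. Otherwise, by (G2) and (G3), cell $j$ would hold weight $B+9$ and could not move. Thus the move cannot violate (G3) for the parent.

For $j=0$, let $t\in\{1,2\}$ equal $\varphi$.

**Case 1: $t<t_j$.** For $j=0$, the menu $M$ is lighter than the holding, which is impossible. For $j\ge1$, the cell is not drained, because a drained cell has $t_j=2t_{j-1}-1$. So it can gain weight only if the phases wrap around, that is, if $(t,t_j]$ contains a multiple of 8. This multiple must be $2t_{j-1}$. Then $\varphi=7$, and the parent has phase 0 or 4. The parent is therefore primed and holds $f_j\in M$, a contradiction.

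**Case 2: $t=t_j$.** A drained cell cannot obtain $M$, because its parent holds $f_j$. So the cell holds a whole menu. It gains weight only if $j<m$, it is unprimed with $\theta\in\{0,4\}$, and $M=S'(v)$.

By (G2)–(G4), the token $f_{j+1}$ is held by the child, and the tokens $p^i_{\theta'}$ are held by $k-2$ distinct pockets. These account for all $k-1$ sources. None of them holds the key of $v$, so the cell already holds it, and $v=v_j$. The move makes the cell primed, makes its child drained, and leaves these pockets holding $\{q^i_{\theta'}\}$. The structure remains good, with the same clocks and values.

**Case 3: $t>t_j$ and $j=m$.** Here $t\in\{2t_{m-1},2t_{m-1}+1\}$, so (1) gives $y=x_{m-1}$. The move performs one or two ticks. If $\varphi=7$, the parent has phase 3 or 7, so the cell is not drained. The structure remains good.

**Case 4: $t>t_j$ and $j<m$.** Now $\varphi\in\{\theta+1,\theta+2\}$. The key of $v$ is free, and by (G4) the tokens $p^i_\varphi$ lie in $k-2$ distinct pockets. The sources are therefore exactly one free coalition and these pockets. Hence $M$ is disjoint from the holdings of the child and of all other pockets. In particular, $v$ is compatible with $v_{j+1}$.

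The child's phase thus lies in both $\{2\theta-1,2\theta,2\theta+1\}$ and $\{2\varphi-1,2\varphi,2\varphi+1\}$. For $\varphi=\theta+2$, these sets are disjoint modulo 8. So $\varphi=\theta+1$ and $t_{j+1}=2t_j+1$.

We now apply (1) three times. Compatibility of $v_j$ with $v_{j+1}$ gives $y_{j+1}=x_j$. Compatibility of $v_{j-1}$ with $v$ gives $y=x_{j-1}$; for $j=0$, this holds by convention. Compatibility of $v$ with $v_{j+1}$ then gives $x=g(x_{j-1},x_j,x_{j+1})$. Thus the cell was ready, the move performs a tick, and (G1) is preserved.

Next, $M=S(v)$. Indeed, if $\varphi\in\{0,4\}$, then $\theta$ is odd and $\theta_{j+1}=7$. The child is then not drained and holds $f_{j+1}$, which rules out $S'(v)$.

The child is not drained before the move, since its phase is 1 if cell $j$ is primed. It is not drained afterwards, since cell $j$ is then unprimed. Cell $j$ is not drained afterwards either, by the argument in Case 3. This gives (G2). Condition (G3) holds for cell $j$ because $t_{j+1}=2t-1$.

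It remains to check (G4). The menu $M$ contains every $q^i_\theta$, so the pockets for $\{\theta,\theta+4\}$, which are not sources, must hold $Q^i_{\theta+4}$. If $\theta\in\{0,4\}$, the cell was primed by (G3), and the same argument shows that the pockets for $\{0',4'\}$ hold $Q^i_{\theta'+4}$. The pockets used as sources now hold $\{q^i_\varphi\}$. For every other pocket, both its holding and the next stage of its pair are unchanged. Hence (G4) holds. ∎

### Proof of Lemma 8

Consider a good $k$-terminal structure. By Lemma 6(b), no hub can move, and there is at most one free coalition. This has two consequences.

1. No pocket holds a single token $q^i_\sigma$. Its cell holds neither token of $Q^i_{\sigma+4}$, so both are free and the pocket could take them.
2. Every cell $j<m$ of phase 0 or 4 is primed. Otherwise it could move to $S'(v_j)$, using its child and $k-2$ pockets as sources, as in Case 2 above.

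Suppose that cell $j$ is ready. Let $\theta=\theta_j$, and let $v$ be the value it would have after a tick. If $j<m$, then $t_{j+1}=2t_j+1$, so $y_{j+1}=x_j$. It follows from (1) that $v$ is compatible with the values of the adjacent cells. We locate the tokens of $S(v)$.

- By compatibility, no other hub holds any of its conflict tokens.
- Its key and ballast, if present, belong to no menu of another hub.
- Its $q$-tokens are held by no pocket, by (G4) and the two consequences above.
- It contains $f_j$ only if $\theta+1=7$. The parent then has phase 3 or 7 and does not hold $f_j$.
- If $j<m$, its tokens $p^i_{\theta+1}$ lie in $k-2$ pockets.

The cell can therefore obtain all of $S(v)$ from at most $k-1$ sources. If $\theta\ne7$, this increases its weight, since $\mathrm{rk}(\theta+1)>\mathrm{rk}(\sigma_j)$. If $\theta=7$, readiness gives $t_j=2t_{j-1}-1$, so the parent has phase 0 or 4 and is primed. The cell is then drained, and its weight rises from $B-1$ to $B$. In both cases the cell can move, a contradiction.

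So no cell is ready. If $t_j\le2t_{j-1}$ held for some $j\ge1$, the largest such $j$ would be ready. Hence $t_j=2t_{j-1}+1$ for all $j\ge1$. Since $t_0\ge1$, we obtain $t_j\ge2^{j+1}-1$. ∎
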